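# Exponential Acceleration of Slow Operators at Full Statistical Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In singular statistical models, algorithms such as EM and gradient descent need polynomially many passes over the data to reach their final accuracy. Ho, Khamaru, Dwivedi, Wainwright, Jordan and Yu quantified this for every empirical operator that perturbs a slowly converging, 1-Lipschitz population operator at noise level $\varepsilon$. We strengthen their main theorem in two ways. First, we remove its slack in accuracy and running time, and find the worst-case statistical radius exactly, including the constant. Second, we show that the polynomial cost is avoidable under the same assumptions. In dimension $d$, a cutting-plane scheme reaches this radius, up to a dimension-free factor, with $O(d\log(1/\varepsilon))$ evaluations of the empirical operator. The scheme uses no loss function, no derivatives and no knowledge of $\varepsilon$. For unstable operators it needs $O(d\log^2(1/\varepsilon))$ evaluations, and its output remains accurate from then on. For stable operators, the better of our two methods is optimal among deterministic procedures in both low and high dimension, and within a factor $\log d$ of optimal in between.

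## 1 Introduction

An iterative estimator is judged by how close it gets to the true parameter and by how often it must read the data. When the Fisher information is degenerate, standard algorithms suffer on both counts. For an over-specified Gaussian mixture, EM has error of order $n^{-1/4}$ and takes about $\sqrt n$ steps [5, 25]. The loss of accuracy is intrinsic to the model. This paper shows that, in fixed dimension, the slowdown can be removed for a general class of algorithms.

### 1.1 Population-to-sample analysis of slow operators

Let $F_n$ be the update map computed from $n$ samples, and let $F$ be its population version, with fixed point $\theta^\star$. Balakrishnan et al. [2] analyzed the iterates $\theta_n^{t+1}=F_n(\theta_n^t)$ for contractive $F$. Ho et al. [8] treated a 1-Lipschitz $F$ whose iterates converge at the rate $t^{-\beta}$, assuming that $\|F_n-F\|\le\varepsilon R^\gamma$ within distance $R$ of $\theta^\star$. Put

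$$\nu:=\frac{\beta}{1+\beta-\gamma\beta}.$$

For $0\le\gamma\le1/\beta$ and a fixed slack $\alpha>0$, their Theorem 1 gives

$$\|\theta_n^t-\theta^\star\|\le2\varepsilon^{\nu-\alpha}\qquad\text{for all }t\gtrsim\varepsilon^{-\nu/\beta}\log(1/\alpha).\tag{1}$$

Their Theorem 2 covers unstable operators, meaning $\gamma<0$. In that case only some unidentified iterate is guaranteed to be accurate.

### 1.2 Past speed-ups need extra structure

Ho et al. showed that Newton's method needs only $O(\log n)$ steps in three univariate models. Logarithmic counts were later proved for Polyak steps [20], Hessian-normalized steps [21] and exponentially growing steps [9]. These three results assume a homogeneous population loss, one that is equally flat in all directions. Davis et al. [4] accelerate inhomogeneous losses of fourth-order growth, and Wang et al. [24] apply this to mixtures. Both analyses work with the exact loss and its gradient.

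Fixed points of exactly evaluated nonexpansive maps can be approximated at logarithmic cost by cutting planes [10, 22], and this extends to slightly expansive maps [1]. Accuracy certificates handle monotone operators [17]. Gladin et al. [6] develop them for convex minimization with inexact oracles, and list inexact variational inequalities as a direction for future work. To our knowledge, no earlier result reaches the radius $\varepsilon^\nu$ at sub-polynomial cost under the assumptions behind (1) alone.

### 1.3 Our contributions

Theorem 1 is a sharp form of (1), valid for an arbitrary population rate. It removes $\alpha$, allows every $\gamma<1+1/\beta$, and gives the exact worst-case radius.

Theorem 2 is our main result. It attains the same radius, up to a dimension-free constant, with $O(d\log(1/\varepsilon))$ evaluations of $F_n$. Thus the exponential gain that Ho et al. found in examples is available throughout their class of operators on $\mathbb R^d$. The theorem also gives a single accurate output for unstable operators.

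Propositions 1 and 2 give lower bounds on accuracy and cost. Table 1 compares the upper bounds.

| Operator | Result | Error | Evaluations of $F_n$ | Guarantee covers |
|---|---|---|---|---|
| Slow, stable | [8, Thm. 1] | $\varepsilon^{\nu-\alpha}$ | $\varepsilon^{-\nu/\beta}\log(1/\alpha)$ | all later iterates |
| | Theorem 1(a) | $\varepsilon^{\nu}$ | $\varepsilon^{-\nu/\beta}$ | all later iterates |
| | **Theorem 2(a)** | $\varepsilon^{\nu}$ | $d\log(1/\varepsilon)$ | all later outputs |
| Slow, unstable | [8, Thm. 2(b)] | $\varepsilon^{\nu}$ | $\varepsilon^{-1/(1+\beta)}$ | some iterate |
| | Theorem 1(b) | $\varepsilon^{\nu}$ | $\varepsilon^{-\nu/\beta}$ | some iterate |
| | **Theorem 2(b)** | $\varepsilon^{\nu}$ | $d\log^2(1/\varepsilon)$ | all later outputs |

**Table 1.** Orders of magnitude. The precise conditions are in Corollary 1.

**Organization.** Section 2 gives an example and the definitions. Section 3 states the general results, Section 4 applies them, and Section 5 lists open questions. Proofs and lower bounds are in the appendices.

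**Notation.** The norm is Euclidean, $\mathbb B(z,R)$ is a closed ball in $\mathbb R^d$, and $\mathbb B(R):=\mathbb B(\theta^\star,R)$. The constants $c,C,C'$ may change between occurrences. They never depend on $n$, $d$ or $\delta$.

## 2 Motivation and problem set-up

### 2.1 A vignette on Gaussian mixtures

Suppose that we fit $\frac12\mathcal N(\theta,I_d)+\frac12\mathcal N(-\theta,I_d)$ to i.i.d. data $X_1,\dots,X_n\sim\mathcal N(0,\Sigma)$, where $\Sigma\preceq I_d$ is unknown. The best population fit is $\theta^\star=0$, and the EM operators are

$$F_n(\theta)=\frac1n\sum_{i=1}^nX_i\tanh\langle X_i,\theta\rangle,\qquad F(\theta)=\mathbb E[X\tanh\langle X,\theta\rangle].\tag{2}$$

The case $\Sigma=I_d$ is the usual over-specified model. For $\Sigma=\mathrm{diag}(1,\frac12)$, the excess population loss is of order $\theta_1^4+\theta_2^2$. The flat direction makes EM slow, while the curved direction prevents long steps, so the homogeneity conditions of [9, 20, 21] fail. Nevertheless, $F$ is 1-Lipschitz and converges at rate $t^{-1/2}$ for every $\Sigma\preceq I_d$. Our results use only these two facts about $F$.

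### 2.2 Problem set-up

We are given a starting point $\theta^0\in\mathbb B(\rho/2)$ and may evaluate $F_n$ anywhere in $\mathbb R^d$. Its values outside $\mathbb B(\rho)$ are arbitrary.

#### 2.2.1 Properties of the population operator

**Assumption (A).** The operator $F$ fixes $\theta^\star$ and is 1-Lipschitz on $\mathbb B(\rho)$. For some sequence $\phi(t)\to0$, we have $\|F^t(\theta)-\theta^\star\|\le\phi(t)$ for all $\theta\in\mathbb B(\rho)$ and $t\ge1$.

Our bounds depend on $\phi$ through its *drift function*

$$g(R):=\max_{t\in\{1,2,\dots\}}\frac{R-\phi(t)}{t},\qquad R>0.\tag{3}$$

The maximum is attained because the terms are eventually positive and tend to zero. The function $g$ is convex, hence continuous, and $0<g(R)\le R$. The ratio $g(R)/R$ is nondecreasing, so $g$ is strictly increasing.

The condition SLOW($\beta$) of [8] is the case $\phi(t)=c_0t^{-\beta}$. Put $p:=1+1/\beta$ and $\mu:=\beta(1+\beta)^{-p}c_0^{-1/\beta}$, and note that $\nu=1/(p-\gamma)$. Over real $t>0$, the maximum in (3) equals $\mu R^p$ and is attained at $t_R=((1+\beta)c_0/R)^{1/\beta}$. Taking $t=\lceil t_R\rceil$ gives

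$$\mu_0R^p\le\frac{\mu R^p}{1+1/t_R}\le g(R)\le\mu R^p\quad\text{for }R\le\rho,\qquad\mu_0:=\frac{\mu}{1+1/t_\rho}.\tag{4}$$

#### 2.2.2 Perturbations of the population operator

Define the random quantities

$$\omega_n(R):=\sup_{\theta\in\mathbb B(R)}\|F_n(\theta)-F(\theta)\|,\qquad\omega_n(r,R):=\sup_{\theta\in\mathbb B(R)\setminus\mathbb B(r)}\|F_n(\theta)-F(\theta)\|,$$

where an empty supremum is zero. Let $\varepsilon(n,\delta)$ be a noise function.

**Definition 1.** For $\gamma\ge0$, the operator $F_n$ is STA($\gamma$) if

$$\mathbb P[\omega_n(R)\le\varepsilon(n,\delta)R^\gamma]\ge1-\delta\qquad\text{for each }R\in(0,\rho),\ \delta\in(0,1).$$

For $\gamma<0$, it is UNS($\gamma$) with inner radius $\widetilde\rho_n$ if

$$\mathbb P[\omega_n(r,\rho)\le\varepsilon(n,\delta)r^\gamma]\ge1-\delta\qquad\text{for each }r\in[\widetilde\rho_n,\rho],\ \delta\in(0,1).$$

The conditions of the same names in [8] imply these, once a constant is absorbed into $\varepsilon$. We call the noise function *doubling* if there is a constant $D>1$ with $\varepsilon(n,\delta/2)\le D\varepsilon(n,\delta)$ for all $\delta\le1/2$. This holds for $\sqrt{(d+\log(1/\delta))/n}$ and for all the noise functions in the examples of [8].

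## 3 General convergence results

Theorems 1 and 2 are deterministic statements about a realization of $F_n$. Corollary 1 translates them into the terms of Definition 1.

### 3.1 Results for the plain iteration

Let $\theta_n^0=\theta^0$ and $\theta_n^{t+1}=F_n(\theta_n^t)$.

**Theorem 1.** *Suppose that (A) holds. Fix $\lambda\in[0,1)$ and $r\in(0,\rho/4]$, and put*

$$\mathcal T(R):=\frac{R}{g(R)}+\frac1{1-\lambda}\int_R^\rho\frac{du}{g(u)}.$$

*(a) Suppose that*

$$\omega_n(R)\le\lambda\,g(\min\{R,\rho/4\})\qquad\text{for all }R\in[r,3\rho/4].\tag{5}$$

*Then the iterates stay in $\mathbb B(3\rho/4)$. For each $R\in[r,3\rho/4]$, they satisfy $\|\theta_n^t-\theta^\star\|\le R$ for all $t\ge\mathcal T(R)$.*

*(b) If (5) holds with $\omega_n(r,R)$ in place of $\omega_n(R)$, then $\min_{k\le t}\|\theta_n^k-\theta^\star\|\le R$ for the same $R$ and $t$.*

The proof is in Appendix A.1.

**Tightness of Theorem 1.** Under SLOW($\beta$) and the envelope $\omega_n(R)\le\varepsilon R^\gamma$, with $\varepsilon$ small, the worst possible limiting error is exactly the largest root of $g(R)=\varepsilon R^\gamma$ in $(0,\rho/4]$. This root is $(1+o(1))(\varepsilon/\mu)^\nu$. No procedure based on $F_n$ improves on it by more than a constant factor. See Proposition 1.

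**Relation to prior work.** As in [8], we compare the sample path with restarted population paths. The change is to restart over a sliding window whose length attains the maximum in (3). Letting $\alpha$ decay like $1/\log(1/\varepsilon)$ in (1) would also remove the polynomial loss, but would leave a factor $\log\log(1/\varepsilon)$ in the running time. For unstable operators, the time $\varepsilon^{-\nu/\beta}$ already appears in the proof of [8, Theorem 2(b)], though not in its statement.

### 3.2 Results for an accelerated scheme

Call $x$ a *center* of a convex body $P$ if $x\in P$ and every half-space with $x$ on its boundary contains at most $2/3$ of the volume of $P$. By Grünbaum's theorem [7], the centroid is a center, since it has this property with $1-1/e$ in place of $2/3$.

**Algorithm 1.** Put $s_k:=(0.99)^k\rho/14$ and $a_k:=g(s_k)$. Start from $z_0:=\theta^0$ and $K_0:=\mathbb B(z_0,8s_0)$. Epoch $k=0,1,\dots$ has four steps.

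1. Set $P:=K_k\cap\mathbb B(z_k,3s_k)$, $Q:=K_k$ and $H:=K_k$.
2. While $Q$ meets $\mathbb B(z_k,2s_k)$, repeat the following.
   - Evaluate $F_n$ at a center $x$ of $P$.
   - Let $v$ be the projection of $x-F_n(x)$ onto $\mathbb B(0,20s_k)$, and define the *cut* $\ell(y):=\langle v,y-x\rangle$.
   - Update
   $$P\leftarrow P\cap\{\ell\le0\},\qquad Q\leftarrow Q\cap\{\ell\le-a_ks_k/4\},\qquad H\leftarrow H\cap\{\ell\le12a_ks_k\}.$$
3. If $Q$ is empty, set $z_{k+1}:=z_k$. Otherwise obtain $z_{k+1}$ by moving a distance $s_k$ from $z_k$ toward the nearest point of $Q$.
4. In the *memory version*, set $K_{k+1}:=H\cap\mathbb B(z_{k+1},8s_{k+1})$. If this set has empty interior, or in the *reset version*, set $K_{k+1}:=\mathbb B(z_{k+1},8s_{k+1})$.

Let $N_k$ be the number of evaluations in epoch $k$, counted as one if there are none. With a budget of $N$ evaluations, the output $\widehat\theta_n^N$ is $z_k$ for the largest $k$ such that $N_0+\dots+N_{k-1}\le N$. The algorithm uses $\rho$ and $\phi$, but nothing about the noise.

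**Theorem 2.** *There is a universal constant $C$ such that the following holds under (A), for every $r\in(0,\rho/14]$.*

*(a) If $\omega_n(10s)\le g(s)/44$ for all $s\in[r,\rho/14]$, then the memory version satisfies*

$$\|\widehat\theta_n^N-\theta^\star\|\le109\,r\qquad\text{for all }N\ge Cd\log\frac{\rho}{g(r)}.$$

*(b) If $\omega_n(2s,10s)\le g(s)/44$ for all $s\in[r,\rho/14]$, then the reset version satisfies*

$$\|\widehat\theta_n^N-\theta^\star\|\le109\,r\qquad\text{for all }N\ge Cd\log\frac\rho r\,\log\frac{2r}{g(r)}.$$

The proof is in Appendix A.2. Part (b) allows $F_n$ to be completely arbitrary on $\mathbb B(2r)$.

**Why a direct argument falls short.** The classical cut at $x$ rests on the inequality

$$\langle x-F(x),x-\theta^\star\rangle\ge\tfrac12\|x-F(x)\|^2.$$

At distance $R$ from $\theta^\star$, this guarantees a margin of only $g(R)^2/2$, whereas noise can shift the left side by $\varepsilon R^{1+\gamma}$. The argument therefore stops at the radius $\varepsilon^{1/(2p-1-\gamma)}$. For $\beta=1/2$, $\gamma=1$ and $\varepsilon=n^{-1/2}$, it gives $n^{-1/8}$ instead of $n^{-1/4}$.

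**Outline of proof.** We do not require the cuts that define $P$ and $Q$ to retain $\theta^\star$. If $z_k$ is far from $\theta^\star$, a surrogate point near $\theta^\star$ satisfies every cut of the epoch with margin of order $s_kg(s_k)$. This margin absorbs noise of order $g(s_k)$, and step 3 makes progress. If $z_k$ is already close, the step is too short to do harm. Finally, a long epoch must shrink $K_k$, so the costs telescope in the memory version.

The surrogate point comes from Minty's resolvent [15] and the averaging argument behind accuracy certificates [17]. Projection onto a level set of the cuts is borrowed from level methods [14]. Using shrinking balls to protect earlier progress is an idea found in [11].

### 3.3 Consequences for slowly converging operators

**Corollary 1.** *Suppose that (A) holds with $\phi(t)=c_0t^{-\beta}$, and let $\gamma<p$ and $\delta\in(0,1/2]$. There are constants $C,C'$, depending only on $(\beta,\gamma,c_0,\rho)$ and on $D$ in case (i), with the following property. Define $r_n$ according to the case:*

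1. *(i) For STA($\gamma$) with a doubling noise function, $r_n:=C\varepsilon(n,\delta)^\nu$.*
2. *(ii) For STA($\gamma$) with any noise function and any integer $m\ge1$, $r_n:=C\varepsilon(n,\delta/m)^{\nu-\nu(\gamma/p)^m}$.*
3. *(iii) For UNS($\gamma$), $r_n:=\max\{\widetilde\rho_n,C\varepsilon(n,\delta)^\nu\}$.*

*Suppose that $r_n\le\rho/14$. In cases (i) and (ii), with probability at least $1-\delta$,*

$$\|\theta_n^t-\theta^\star\|\le\max\{r_n,C't^{-\beta}\}\qquad\text{for all }t\ge1,\tag{6}$$

$$\|\widehat\theta_n^N-\theta^\star\|\le109\,r_n\qquad\text{for all }N\ge C'd\log(\rho/r_n),\tag{7}$$

*where (7) refers to the memory version. In case (iii), with the same probability, (6) holds for $\min_{k\le t}\|\theta_n^k-\theta^\star\|$, and (7) holds for the reset version with the logarithm squared.*

The proof is in Appendix D.1. Case (ii), with $m$ of order $\log(1/\alpha)$, gives the accuracy in (1) for any noise function. The speed-up (7) therefore does not depend on the doubling condition.

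**Tightness of the cost.** Put $T:=r_n^{-1/\beta}$. For stable operators, the better of (6) and (7) uses $O(\min\{T,d\log T\})$ evaluations. By Proposition 2, no deterministic procedure improves this order when $d\ge T$ or $d\le T^{\beta/(1+4\beta)}$. Between these regimes the gap is $O(\log d)$.

## 4 A concrete result for Gaussian mixtures

We return to the model of Section 2.1 and put $\xi:=(d+\log(1/\delta))/n$.

**Corollary 2.** *There are universal constants $c,C$ such that the following holds for all $0\preceq\Sigma\preceq I_d$, $\delta\le1/2$ and $\|\theta^0\|\le1/2$. If $\xi\le c$, then with probability at least $1-\delta$:*

*(a) The EM iterates satisfy $\|\theta_n^t\|\le C\max\{\xi^{1/4},t^{-1/2}\}$ for all $t\ge1$.*

*(b) The memory version of Algorithm 1, run on the EM operator with $\rho=1$ and $\phi(t)=\sqrt{2/t}$, satisfies $\|\widehat\theta_n^N\|\le C\xi^{1/4}$ for all $N\ge Cd\log(1/\xi)$.*

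Appendix D.2 proves this by checking SLOW(1/2) and STA(1) uniformly in $\Sigma$. The bound on the number of data passes changes from $\sqrt{n/d}$ to $d\log(n/d)$, whatever the mix of flat and curved directions. For $\Sigma=I_d$, the methods of [9, 20] apply and avoid the factor $d$, although they control only the best iterate.

## 5 Discussion

For a 1-Lipschitz population operator, the worst-case statistical radius is where the perturbation meets the drift (3). In fixed dimension, logarithmically many evaluations of $F_n$ reach this radius up to a constant.

Three questions remain open. First, we count evaluations of $F_n$, which are the only operations that read the data. Centers can be found by random walks [3], but we have not analyzed the arithmetic cost or optimized the constants, and a practical variant would be useful. Second, we do not know whether unstable operators require the second logarithm. Third, our bounds on the cost differ by a factor $\log d$ in intermediate dimension.

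## Appendix A. Proofs of main results

In Appendices A and C we translate coordinates so that $\theta^\star=0$. Then $F$ maps each ball $\mathbb B(R)$ with $R\le\rho$ into itself.

### A.1 Proof of Theorem 1

Put $e_j:=\|F_n(\theta_n^j)-F(\theta_n^j)\|$. If $1\le\tau\le t$ and $\theta_n^{t-\tau},\dots,\theta_n^{t-1}\in\mathbb B(\rho)$, then repeated use of the Lipschitz property gives

$$\|\theta_n^t\|\le\|F^\tau(\theta_n^{t-\tau})\|+\sum_{j=t-\tau}^{t-1}e_j.\tag{8}$$

Let $\tau(R)$ attain the maximum in (3), so that

$$\phi(\tau(R))+\tau(R)g(R)=R.\tag{9}$$

**The iterates stay in $\mathbb B(3\rho/4)$.** Suppose this holds before time $t$, and put $\tau:=\tau(\rho/4)$. By (5), $e_j\le g(\rho/4)$ for $j<t$. If $t\le\tau$, then (8) with window length $t$ gives

$$\|\theta_n^t\|\le\rho/2+\tau g(\rho/4)\le3\rho/4.$$

If $t>\tau$, then (8) and (9) give $\|\theta_n^t\|\le\rho/4$. This completes the induction.

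**Shrinking the radius.** Fix $R\in[r,3\rho/4)$; the endpoint $R=3\rho/4$ is already settled. Start from $R_0=3\rho/4$ and $t_0=0$. While $R_j>R$, define

$$\tau_j:=\tau(R_j),\qquad R_{j+1}:=R_j-(1-\lambda)\tau_jg(R_j),\qquad t_{j+1}:=t_j+\tau_j.$$

Suppose that $\|\theta_n^t\|\le R_j$ for all $t\ge t_j$. For $t\ge t_{j+1}$, the relations (5), (8) and (9) give

$$\|\theta_n^t\|\le\phi(\tau_j)+\lambda\tau_jg(R_j)=R_{j+1}.$$

Each step lowers the radius by at least $(1-\lambda)g(R)$, so there is a first index $J$ with $R_J\le R$.

Since $g$ is increasing,

$$\tau_j\le\frac1{1-\lambda}\int_{R_{j+1}}^{R_j}\frac{du}{g(u)}\qquad\text{for }j\le J-2.$$

For the last step, (9) gives $\tau_{J-1}\le R_{J-1}/g(R_{J-1})\le R/g(R)$. Summing yields $t_J\le\mathcal T(R)$, which proves (a).

For (b), apply (a) to the operator that equals $F$ on $\mathbb B(r)$ and $F_n$ elsewhere. Its path agrees with $(\theta_n^t)$ up to and including the first visit to $\mathbb B(r)$. ∎

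### A.2 Proof of Theorem 2

Put $G(x):=x-F(x)$. Since $F$ is 1-Lipschitz, all $x,y\in\mathbb B(\rho)$ satisfy

$$\langle G(x)-G(y),x-y\rangle\ge0,\qquad\|G(x)\|\le2\|x\|.\tag{10}$$

For $0<s\le\rho$, define the compact set $S(s):=\{y\in\mathbb B(\rho):\|G(y)\|\le g(s)\}$. We use three lemmas, which are proved in Appendix C.

**Lemma 1.** *We have $\mathbb B(g(s)/2)\subseteq S(s)\subseteq\mathbb B(s)$.*

**Lemma 2 (surrogate point).** *Let $W\subseteq\mathbb B(\rho)$ be convex, with $\|x\|\ge2s$ for all $x\in W$. There is a point $y$ in the convex hull of $S(s)$ such that*

$$\langle G(x),x-y\rangle\ge sg(s)/2\qquad\text{for all }x\in W.$$

**Lemma 3 (cost of an epoch).** *For any map $F_n$, every epoch is well defined and*

$$N_k\le1+2.5\,d\log(800s_k/a_k).\tag{11}$$

*If $K_{k+1}$ is not reset, then also*

$$N_k\le11d+2.5\log\frac{\operatorname{vol}K_k}{\operatorname{vol}K_{k+1}}.\tag{12}$$

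#### A.2.1 Main argument

Let $m$ be the largest index with $s_m\ge r$. Then $s_m<r/0.99$ and $m\le100\log(\rho/r)$. We claim that

$$\|z_k\|\le7s_k\quad\text{and}\quad S(s_k)\subseteq K_k\qquad\text{for }0\le k\le m,\tag{13}$$

and that, in part (a), none of $K_1,\dots,K_m$ is reset. We first deduce the theorem from this claim.

Every epoch satisfies $\|z_{k+1}-z_k\|\le s_k$, whatever values $F_n$ takes. Hence, for all $k\ge m$,

$$\|z_k\|\le7s_m+\sum_{j\ge m}s_j=107s_m\le109r.$$

It remains to bound $N_0+\dots+N_{m-1}$.

In part (a), the claim and Lemma 1 show that $K_m$ contains a ball of radius $g(r)/2$. The radius of $K_0$ is less than $\rho$. Summing (12) and using $g(r)\le r\le\rho/14$, we obtain

$$\sum_{k<m}N_k\le11dm+2.5\,d\log\frac{2\rho}{g(r)}\le Cd\log\frac\rho{g(r)}.$$

In part (b), we have $s_k/a_k\le r/g(r)$ for $k<m$. Summing (11) gives the stated bound.

#### A.2.2 Proof of claim (13)

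For $k=0$, we have $\|z_0\|\le\rho/2=7s_0$, so $S(s_0)\subseteq\mathbb B(s_0)\subseteq K_0$.

Assume (13) for some $k<m$, and write $z,s,a$ for $z_k,s_k,a_k$. Each point $x$ evaluated in this epoch lies in $\mathbb B(z,3s)\subseteq\mathbb B(10s)$. Thus $\|G(x)\|\le20s$ by (10). Since projection is nonexpansive,

$$\|v-G(x)\|\le\|F_n(x)-F(x)\|.\tag{14}$$

**Progress when $\|z\|\le5s$.** Here $\|z_{k+1}\|\le6s\le7s_{k+1}$.

**Progress when $\|z\|>5s$.** The ball $W=\mathbb B(z,3s)$ now lies in $\mathbb B(10s)\setminus\mathbb B(2s)$. In both parts of the theorem, the right side of (14) is therefore at most $a/44$.

Let $y$ be the point given by Lemma 2. The convex sets $K_k$ and $\mathbb B(s)$ contain $S(s)$, so they contain $y$. In particular, $\|y-x\|\le11s$ for all $x\in W$. Every cut of the epoch thus satisfies

$$\ell(y)\le\langle G(x),y-x\rangle+\frac a{44}\cdot11s\le-\frac{as}4.$$

Hence $y\in Q$ when the loop ends. At that time the compact convex set $Q$ is at distance greater than $2s$ from $z$.

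Let $u$ be the unit vector from $z$ toward its projection onto $Q$. The projection inequality gives $\langle u,y-z\rangle\ge2s$. Since $\|y\|\le s$, it follows that $\langle u,z\rangle\le-s$. Therefore

$$\|z_{k+1}\|^2=\|z+su\|^2\le49s^2-2s^2+s^2=48s^2\le(7s_{k+1})^2.$$

**The next set.** In both cases we have shown that $\|z_{k+1}\|\le7s_{k+1}$, so

$$S(s_{k+1})\subseteq\mathbb B(s_{k+1})\subseteq\mathbb B(z_{k+1},8s_{k+1}).$$

This completes the induction for the reset version.

In part (a), the right side of (14) is at most $a/44$ in both cases. For any $y'\in S(s)$ and any cut of the epoch, monotonicity (10) gives

$$\ell(y')\le\langle G(x),y'-x\rangle+\frac{as}4\le\langle G(y'),y'-x\rangle+\frac{as}4\le11as+\frac{as}4\le12as.$$

Thus $S(s_{k+1})\subseteq S(s)\subseteq H$. The set $H\cap\mathbb B(z_{k+1},8s_{k+1})$ therefore contains $S(s_{k+1})$, which has nonempty interior by Lemma 1. No reset occurs, and (13) holds for $k+1$. ∎

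## Appendix B. Tightness of general results

Throughout this appendix, $\phi(t)=c_0t^{-\beta}$.

### B.1 Lower bounds on the statistical radius

For $0\le\gamma<p$, let $\mathcal C_\varepsilon$ be the class of instances $(F,F_n,\theta^0)$ that satisfy (A), $\theta^0\in\mathbb B(\rho/2)$, and $\omega_n(R)\le\varepsilon R^\gamma$ for all $R\in(0,\rho]$.

**Proposition 1.** *The following statements hold for all sufficiently small $\varepsilon>0$.*

*(a) The maximum of $\limsup_t\|\theta_n^t-\theta^\star\|$ over $\mathcal C_\varepsilon$ equals*

$$r_\star:=\max\{R\in(0,\rho/4]:g(R)\le\varepsilon R^\gamma\}.$$

*Moreover, $r_\star\sim(\varepsilon/\mu)^\nu$ as $\varepsilon\to0$.*

*(b) Every function of $(F_n,\theta^0)$ has error at least $\frac12(\varepsilon c_0^{1/\beta}/\beta)^\nu$ on some instance in $\mathcal C_\varepsilon$.*

*Proof.* (a) Take $\varepsilon\rho^\gamma<g(\rho/4)$. By (4) and continuity, $r_\star$ exists, is less than $\rho/4$, and satisfies $g(r_\star)=\varepsilon r_\star^\gamma$. The bounds (4) show first that $r_\star\to0$, and then that $r_\star\sim(\varepsilon/\mu)^\nu$.

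Fix $r\in(r_\star,\rho/4]$. The continuous ratio $\varepsilon R^\gamma/g(\min\{R,\rho/4\})$ is less than one on $[r,3\rho/4]$, so (5) holds for some $\lambda<1$. Applying Theorem 1 and letting $r\downarrow r_\star$ gives the upper bound.

For equality, work on $\mathbb R$ with

$$F(\theta):=\operatorname{sign}(\theta)\big(\min\{|\theta|,r_\star\}-g(r_\star)\big)_+.$$

This map is 1-Lipschitz, and (3) gives $|F^t(\theta)|\le(r_\star-tg(r_\star))_+\le\phi(t)$. Let $F_n(\theta)=r_\star$ for $\theta\ge r_\star$, and let $F_n=F$ elsewhere. Then $\omega_n(R)=0$ for $R<r_\star$, and $\omega_n(R)=g(r_\star)\le\varepsilon R^\gamma$ otherwise. From $\theta^0=\rho/2$, all subsequent iterates equal $r_\star$.

(b) Put $b:=\beta c_0^{-1/\beta}$ and $r:=(\varepsilon/b)^\nu$. Take $\varepsilon$ small enough that $r\le\rho/2$ and $pbr^{1/\beta}\le1$. Let $\pi$ be the projection onto $[0,r]$, and set $F_n:=\pi$, $F:=\pi-b\pi^p$ and $\theta^0:=0$.

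The map $F$ is 1-Lipschitz and fixes $0$. Also $|F_n(\theta)-F(\theta)|=b\pi(\theta)^p\le\varepsilon|\theta|^\gamma$. For $u\in(0,r]$, Bernoulli's inequality gives

$$F(u)^{-1/\beta}\ge u^{-1/\beta}+b/\beta.$$

Hence $|F^t(\theta)|\le(bt/\beta)^{-\beta}=\phi(t)$, and the instance lies in $\mathcal C_\varepsilon$.

The reflected map $\theta\mapsto r-F(r-\theta)$ gives a second instance with the same $(F_n,\theta^0)$ and with fixed point $r$. Any output is at distance at least $r/2$ from one of the two fixed points. ∎

### B.2 Lower bounds on the number of evaluations

The next bounds hold already for $F_n=F$, and hence for every noise function. They adapt the resisting oracles of Nemirovski and Yudin [16] to Assumption (A). Related lower bounds for fixed-point problems appear in [18, 19].

**Proposition 2.** *Suppose that a deterministic procedure uses $N\ge1$ evaluations and has error at most $r$ on every instance in $\mathbb R^d$ that satisfies (A), $F_n=F$ and $\theta^0\in\mathbb B(\rho/2)$. Put $T:=(c_0/r)^{1/\beta}$.*

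*(a) If $r\le\rho/6$, then $N>\min\{d/4,\ 3^{-1/\beta}T/2\}$.*

*(b) If $T\ge\max\{C,d^{4+1/\beta}\}$, then $N\ge c\,d\log T$. Here $c,C>0$ depend only on $(\beta,c_0,\rho)$.*

*Proof.* We take $\theta^0=0$ and regard the output as one additional query point.

(a) Suppose that the inequality fails. Put $b:=2r/\sqrt N$, and let $\pi$ be the projection onto $[0,b]$. For orthonormal vectors $u_1,\dots,u_{2N}$, define

$$F(x):=bu_1+\sum_{j<2N}\pi(\langle u_j,x\rangle)u_{j+1}.$$

This map is 1-Lipschitz and fixes $\theta^\star=b\sum_ju_j$, which has norm at most $3r\le\rho/2$. After $t\ge1$ steps, all coefficients lie in $[0,b]$ and the first $\min\{t,2N\}$ of them equal $b$. The error is thus at most $3r\le\phi(2N)$, and it vanishes for $t\ge2N$. So (A) holds.

At the $j$th query $x_j$, choose $u_j$ orthogonal to $x_1,\dots,x_j$ and to $u_1,\dots,u_{j-1}$. The answer $F(x_j)$ then involves only $u_1,\dots,u_j$. After the output $x_{N+1}$, choose the remaining vectors orthogonal to $x_1,\dots,x_{N+1}$. This is possible because $d\ge4N\ge3N+1$. The error is at least $b\sqrt N=2r$, a contradiction.

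(b) Let

$$L:=\left\lfloor\frac{\beta\log T}{4(1+2\beta)\log5}\right\rfloor,\qquad R:=5^L\sqrt d\,r.$$

We have $5^{(1+2\beta)L}\le T^{\beta/4}$, $d^{1/2+2\beta}\le T^{\beta/2}$ and $r=c_0T^{-\beta}$. For $T$ large enough, it follows that $L\ge2$ and

$$R\le\rho/2,\qquad2R\le\phi(9d^225^L).\tag{15}$$

It suffices to show that $d(L-1)$ evaluations are not enough.

*The family of operators.* Put $b_l:=2r5^{L-1-l}$ and $w_l:=5^{-l}r/(4d)$. For each level $l=0,\dots,L-1$, take a sign vector $\sigma_l\in\{\pm1\}^d$ and an ordering $j(l,1),\dots,j(l,d)$ of the coordinates. Set $y_0:=0$ and $y_{l+1}:=y_l+b_l\sigma_l$. Then $\|y_L\|\le R$, and

$$\|y_{l'}-y_{l+1}\|_\infty\le b_l/4\qquad\text{for }l'\ge l+1.\tag{16}$$

Let $f$ be the maximum of $f_L(x):=w_L\|x-y_L\|_\infty$ and all the functions

$$f_{l,i}(x):=w_l\Big(\big|(x-y_{l+1})_{j(l,i)}\big|-\frac{ib_l}{4d}-\frac{b_l}4\Big),\qquad0\le l<L,\ 1\le i\le d.$$

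The function $f$ is convex and $w_0$-Lipschitz. It satisfies $f(x)\ge w_L\|x-y_L\|/\sqrt d$, and $f(y_L)=0$ by (16). Let $F$ be the proximal map of $f$, followed by projection onto $\mathbb B(0,R)$. Then $F$ is 1-Lipschitz and fixes $\theta^\star=y_L$.

If $x'=\operatorname{prox}_f(x)$, the subgradient inequality gives

$$\langle x-x',x'-y_L\rangle\ge f(x')\ge w_L\|x'-y_L\|/\sqrt d.$$

By Cauchy–Schwarz, $\|x'-y_L\|\le(\|x-y_L\|-w_L/\sqrt d)_+$. The error is therefore at most $2R$ after one step of $F$, and zero after $1+2R\sqrt d/w_L\le9d^225^L$ steps. Together with (15), this verifies (A).

*The resisting oracle.* Assign the queries to levels in consecutive blocks of $d$. Let $x$ be the $i$th query of level $l$. Among the coordinates not yet used at this level, choose $j=j(l,i)$ to maximize $|(x-y_l)_j|$. Choose the sign $\sigma_{l,j}$ so that

$$|(x-y_{l+1})_j|=|(x-y_l)_j|+b_l.\tag{17}$$

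We show that $F(x)$ does not depend on later choices. Consider any $x'$ with $\|x'-x\|\le w_0$, and note that $w_0\le b_l/(8d)$.

For $i'>i$, the choice of $j$ gives $f_{l,i'}(x)\le f_{l,i}(x)-w_lb_l/(4d)$. Both functions are $w_l$-Lipschitz, so $f_{l,i'}(x')\le f_{l,i}(x')$.

Next put $h:=\max_{i'}f_{l,i'}(x')/w_l$. By (17), $h\ge3b_l/8$. By the definition of $h$, $\|x'-y_{l+1}\|_\infty\le h+b_l/2$. Using (16), every function of a later level, including $f_L$, is bounded at $x'$ by

$$w_{l+1}(h+3b_l/4)\le3w_{l+1}h\le w_lh.$$

Thus the choices already made determine $f$ on $\mathbb B(x,w_0)$. This ball contains $\operatorname{prox}_f(x)$, so they determine $F(x)$.

After $d(L-1)$ evaluations, the output is the first query of level $L-1$. By (17), its error is at least $b_{L-1}=2r$. ∎

## Appendix C. Proofs of auxiliary results

### C.1 Proof of Lemma 1

The first inclusion follows from $\|G(y)\|\le2\|y\|$.

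For the second, the Lipschitz property gives $\|F^j(y)-F^{j+1}(y)\|\le\|G(y)\|$ for all $j\ge0$. Hence $\|y\|\le\phi(t)+t\|G(y)\|$ for all $t\ge1$. For $y\ne0$, this says that $\|G(y)\|\ge g(\|y\|)$. Since $g$ is strictly increasing, $y\in S(s)$ implies $\|y\|\le s$. ∎

### C.2 Proof of Lemma 2

The convex hull $Y$ of $S(s)$ is compact, and each $x\in W$ imposes a closed constraint on $y\in Y$. It is therefore enough to treat finitely many points $x_1,\dots,x_M\in W$. By the minimax theorem [23],

$$\max_{y\in Y}\min_i\langle G(x_i),x_i-y\rangle=\min_w\max_{y\in Y}\sum_iw_i\langle G(x_i),x_i-y\rangle,$$

where $w$ ranges over probability vectors.

Fix $w$, and put $\bar x:=\sum_iw_ix_i\in W$ and $\tau:=\|\bar x\|/g(s)$. The map $y\mapsto(\bar x+\tau F(y))/(1+\tau)$ is a strict contraction of $\mathbb B(\rho)$ into itself. Its fixed point $y$ satisfies

$$\bar x-y=\tau G(y).$$

By (10) and $G(0)=0$, we have $\langle\bar x-y,y\rangle\ge0$. Hence $\|\bar x-y\|\le\|\bar x\|$, which means that $\|G(y)\|\le g(s)$. So $y\in S(s)$, and Lemma 1 gives $\|y\|\le s\le\|\bar x\|/2$.

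Using (10) once more,

$$\sum_iw_i\langle G(x_i),x_i-y\rangle\ge\langle G(y),\bar x-y\rangle=\frac{\|\bar x-y\|^2}{\tau}\ge\frac{\|\bar x\|\,g(s)}4\ge\frac{s\,g(s)}2.\qquad∎$$

### C.3 Proof of Lemma 3

Write $z,s,a$ for $z_k,s_k,a_k$. By construction, $K_k$ is a convex body contained in $\mathbb B(z,8s)$.

Suppose that the loop is about to make its $j$th evaluation, and pick $q\in Q\cap\mathbb B(z,2s)$. Each earlier cut of this epoch has $\ell(q)\le-as/4$, so its vector $v$ is nonzero. The definition of a center gives

$$\operatorname{vol}P\le(2/3)^{j-1}\operatorname{vol}K_k.\tag{18}$$

Put $\kappa:=a/(800s)$. For $x\in K_k$, the point $x':=(1-\kappa)q+\kappa x$ lies in $K_k$ and satisfies $\|x'-q\|\le a/80\le s$. Hence $x'\in\mathbb B(z,3s)$, and each earlier cut has

$$\ell(x')\le-\frac{as}4+20s\cdot\frac a{80}=0.$$

Thus $x'\in P$, so $\operatorname{vol}P\ge\kappa^d\operatorname{vol}K_k>0$. In particular, $P$ has a center. Combining this with (18) and $1/\log(3/2)<2.5$ proves termination and (11).

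Now suppose that $K_{k+1}$ is not reset. Then $K_{k+1}\subseteq K_k$, so (12) is trivial if the epoch makes no evaluation. Otherwise take $j=N_k$ above. For $x\in K_{k+1}$, the point $x':=(48q+x)/49$ lies in $K_k$, and $\|x'-z\|\le104s/49\le3s$. Each of the first $j-1$ cuts satisfies

$$\ell(x')\le\frac{48}{49}\Big(-\frac{as}4\Big)+\frac{12as}{49}=0.$$

Thus $x'\in P$, and $\operatorname{vol}P\ge49^{-d}\operatorname{vol}K_{k+1}$. Combining this with (18) and $1+2.5\,d\log49\le11d$ proves (12). ∎

## Appendix D. Proofs of corollaries

### D.1 Proof of Corollary 1

Put $\eta:=\mu_0/(44\cdot10^p)$ and $\bar\rho:=3\rho/4$. We claim that, with probability at least $1-\delta$,

$$\omega_n(R)\le\eta R^p\qquad\text{for all }R\in[r_n,\bar\rho],\tag{19}$$

with $\omega_n(r_n,R)$ on the left in case (iii).

Assume this for now. By (4) and $\min\{R,\rho/4\}\ge R/3$, the hypothesis of the relevant part of Theorem 1 holds with $\lambda=1/2$ and $r=r_n$. Moreover,

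$$\mathcal T(R)\le(1+2\beta)R^{-1/\beta}/\mu_0.$$

This gives (6) and its unstable form; both are immediate when their right side exceeds $\bar\rho$. For $s\in[r_n,\rho/14]$, we have $10s\le\bar\rho$ and $\eta(10s)^p\le g(s)/44$. So Theorem 2 applies, and (4) turns its cost bounds into the stated ones.

It remains to prove (19).

**Case (i).** Take $r_n=(D^{1+\gamma\nu}\varepsilon(n,\delta)/\eta)^\nu$ and $R_j:=D^{j\nu}r_n$. For each $j\ge0$, apply STA($\gamma$) at radius $\min\{R_{j+1},\bar\rho\}$ with tolerance $2^{-j-1}\delta$. These tolerances sum to $\delta$. On the intersection of the events, each $R\in[R_j,R_{j+1}]$ with $R\le\bar\rho$ satisfies

$$\omega_n(R)\le D^{j+1}\varepsilon(n,\delta)R_{j+1}^\gamma=\eta R_j^p\le\eta R^p.$$

Enlarging the constant in $r_n$ preserves (19).

**Case (ii).** Put $\bar r:=(\varepsilon(n,\delta/m)/\eta)^\nu$, $R_0:=\bar\rho$, and $R_j:=\bar r(\bar\rho/\bar r)^{(\gamma/p)^j}$ for $j\ge1$. If $C\ge\max\{\eta^{-\nu},\bar\rho\}$, then $R_m\le r_n<\bar\rho$. Hence $\bar r<\bar\rho$, and the radii $R_j$ are nonincreasing.

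Apply STA($\gamma$) at $R_0,\dots,R_{m-1}$, each with tolerance $\delta/m$. For $R\in[R_{j+1},R_j]$, this gives

$$\omega_n(R)\le\varepsilon(n,\delta/m)R_j^\gamma=\eta R_{j+1}^p\le\eta R^p.$$

**Case (iii).** Take $C\ge\eta^{-\nu}$ and apply UNS($\gamma$) at the single radius $r_n$. Then

$$\omega_n(r_n,R)\le\varepsilon(n,\delta)r_n^\gamma\le\eta r_n^p\le\eta R^p.\qquad∎$$

### D.2 Proof of Corollary 2

**The population operator.** The Jacobian of $F$ is $\mathbb E[XX^\top\operatorname{sech}^2\langle X,\theta\rangle]$. It lies between $0$ and $\Sigma\preceq I_d$, so $F$ is 1-Lipschitz.

Let $Z\sim\mathcal N(0,1)$, and define the increasing function

$$\psi(u):=\mathbb E[Z\tanh(uZ)]=u\,\mathbb E[\operatorname{sech}^2(uZ)].$$

Rotation invariance of the standard Gaussian gives $\|F(\theta)\|\le\psi(\|\Sigma^{1/2}\theta\|)\le\psi(\|\theta\|)$. For $0\le u\le1$, the bound $\operatorname{sech}^2x\le1/(1+x^2)$ and Cauchy–Schwarz give

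$$\psi(u)\le u\Big(1-u^2\,\mathbb E\frac{Z^2}{1+u^2Z^2}\Big)\le u\Big(1-\frac{u^2}{1+3u^2}\Big)\le u\Big(1-\frac{u^2}4\Big).$$

Thus $\|F(\theta)\|^{-2}\ge\|\theta\|^{-2}+1/2$ on $\mathbb B(1)$, unless $F(\theta)=0$. So (A) holds with $\rho=1$ and $\phi(t)=\sqrt{2/t}$.

**The empirical operator.** We follow the argument of [5, Lemma 1], keeping track of all tolerances $\delta$. Let $\mathcal V$ be a $1/2$-net of the unit sphere with at most $5^d$ points. For $w\in\mathcal V$, put

$$Z_w:=\sup_{\|\theta\|\le R}\langle w,F_n(\theta)-F(\theta)\rangle,$$

so that $\omega_n(R)\le2\max_wZ_w$.

Let $\zeta_i$ be independent random signs. The contraction inequality [13, proof of Theorem 4.12] states that

$$\mathbb E\,\Phi\Big(\sup_t\sum_i\zeta_i\varphi_i(t_i)\Big)\le\mathbb E\,\Phi\Big(\sup_t\sum_i\zeta_it_i\Big)$$

when $t$ ranges over a bounded set, $\Phi$ is convex and increasing, and each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$. We symmetrize, and then apply this inequality conditionally on the data to remove $\tanh$. For $h>0$, this gives

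$$\mathbb Ee^{hZ_w}\le\mathbb E\exp\Big(\frac{2hR}n\Big\|\sum_i\zeta_i\langle w,X_i\rangle X_i\Big\|\Big)\le\sum_{w'\in\mathcal V}\mathbb E\exp\Big(\frac{4hR}n\sum_i\zeta_i\langle w,X_i\rangle\langle w',X_i\rangle\Big).$$

The variables $\zeta_i\langle w,X_i\rangle\langle w',X_i\rangle$ are independent, centered and sub-exponential with a universal constant, because $\Sigma\preceq I_d$. The right side is therefore at most $5^d\exp(Ch^2R^2/n)$ whenever $hR\le cn$; see [12, Chapter 2].

Chernoff's bound and a union bound over $w$ now give STA(1) with $\varepsilon(n,\delta)=C(\sqrt\xi+\xi)$. This noise function is doubling with $D=2$. Corollary 1(i), with $\beta=1/2$, $\gamma=1$ and $\nu=1/2$, completes the proof. ∎

## References

[1] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[2] S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 2017.

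[3] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.

[4] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.

[5] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification and the convergence rate of EM. *Annals of Statistics*, 2020.

[6] E. Gladin, A. Gasnikov and P. Dvurechensky. Accuracy certificates for convex minimization with inexact oracle. arXiv:2310.00523, 2023.

[7] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

[8] N. Ho, K. Khamaru, R. Dwivedi, M. J. Wainwright, M. I. Jordan and B. Yu. Instability, computational efficiency and statistical accuracy. arXiv:2005.11411, 2020.

[9] N. Ho, T. Ren, S. Sanghavi, P. Sarkar and R. Ward. An exponentially increasing step-size for parameter estimation in statistical models. arXiv:2205.07999, 2022.

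[10] Z. Huang, L. Khachiyan and K. Sikorski. Approximating fixed points of weakly contracting mappings. *Journal of Complexity*, 1999.

[11] A. Juditsky and Yu. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.

[12] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov. New variants of bundle methods. *Mathematical Programming*, 1995.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.

[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] A. Nemirovski, S. Onn and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

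[18] Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196, 2026.

[19] J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

[20] T. Ren, F. Cui, A. Atsidakou, S. Sanghavi and N. Ho. Towards statistical and computational complexities of Polyak step size gradient descent. arXiv:2110.07810, 2021.

[21] T. Ren, J. Zhuo, S. Sanghavi and N. Ho. Improving computational complexity in statistical models with second-order information. arXiv:2202.04219, 2022.

[22] K. Sikorski, C. W. Tsay and H. Woźniakowski. An ellipsoid algorithm for the computation of fixed points. *Journal of Complexity*, 1993.

[23] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[24] J. Wang, V. Charisopoulos and M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.

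[25] Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning*, 2021.
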